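# Two-Sample Testing in Linear Density-Difference Models: Worst-Case Rates, Robustness and a Separation from Density-Ratio Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two densities can be compared through a model of their difference or of their ratio, with the densities themselves left unspecified. We ask which assumption is more informative about their $L_1$-distance when the model dimension $k$ may exceed the sample size. For every $k$-dimensional linear model of the difference and every $\delta\le1/4$, we show that $O(k^{2/3}\delta^{-4/3}+k^{1/2}\delta^{-2})$ observations distinguish $p=q$ from $\|p-q\|_1\ge\delta$. This is the optimal order for an alphabet of $k$ letters, and the second term is necessary in every model. Under Huber contamination at a rate $\varepsilon\le c\delta$, the worst-case sample size over these models is, up to logarithmic factors,
$$k^{2/3}\delta^{-4/3}+k^{1/2}\delta^{-2}+k\varepsilon\delta^{-2}+k\varepsilon^2\delta^{-4}.$$
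In contrast, consider a linear or log-linear ratio model built from $k$ analytic features that include the constant and two functions with independent gradients. Every such model needs $\Omega(k/\delta)$ observations, even without contamination.

**Keywords:** density difference; density ratio; $L_1$-distance; two-sample test; Lewis weights; robustness

## 1. Introduction

Deciding whether two samples come from different distributions, and how different they are, is a basic problem in data analysis. Semiparametric methods model only the contrast between the two densities $p$ and $q$. The contrast is either the difference $p-q$ [2] or the ratio $p/q$ [3,4].

The $L_1$-distance can be computed from either contrast, so it is a natural ground for comparing them. Kanamori and Sugiyama [1] made this comparison for estimators based on Bregman scores, and their influence-function analysis favors the difference. That analysis concerns particular estimators in a fixed dimension. It leaves open whether the advantage belongs to the estimators or to the models.

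Classical theory does not separate the models. If either contrast lies in a linear space of dimension $k$, the possible sets $\{p>q\}$ form a class of VC dimension $O(k)$. The distance can then be estimated with error $O(\varepsilon+\sqrt{k/n})$ from $n$ observations with contamination rate $\varepsilon$ [5]. Any difference between the models must therefore be sought at smaller sample sizes, where this bound is uninformative.

In this paper, we show that there is a polynomial gap in that range. We prove three results for testing $p=q$ against $\|p-q\|_1\ge\delta$, where $\delta\le1/4$.

1. Every linear difference model is, up to a constant, no harder than an alphabet of the same size (Theorem 1). No condition is imposed on the basis functions beyond integrability, and none on the common part of $p$ and $q$.
2. Up to logarithmic factors, this remains true under contamination at a rate $\varepsilon\le c\delta$ (Corollary 1). It follows from a lower confidence bound for the $L_1$-distance that is valid for all distributions and also tolerates a misspecified model (Theorem 2).
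3. Every linear or log-linear ratio model with analytic, genuinely multivariate features needs $\Omega(k/\delta)$ observations (Theorem 3).

For fixed $\delta$ and clean data, the same $k$ features thus cost $O(k^{2/3})$ observations as a model of the difference and $\Theta(k)$ as a model of the ratio.

Several lines of work are related to ours. For finite alphabets, Chan et al. [6] found the optimal sample size. Canonne et al. [7] treated tolerant testing up to a logarithm, and Gerber et al. [8] showed that held-out classification is optimal. Our rates have the same form as theirs, and we use their lower bounds as stated in [7]. Their upper bounds rely on counts in disjoint cells, which a general linear model does not provide. Sublinear two-sample tests are also known for univariate differences with few sign changes [10] and for multivariate histograms [11]. Bun et al. [12] study polynomial densities when one of the two distributions is known. For a general linear difference model, we know of no earlier bound better than $O(k/\delta^2)$.

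Our kernels come from the change of density of Lewis [14], which was recently used to compute distances between explicitly given distributions [15]. Lemma 2 serves the same purpose as the flattening step of Diakonikolas and Kane [9], and its proof uses multiplicative updates from online learning [17]. Theorem 3 hides the signal in a direction of very small variance. Kong and Valiant [13] obtained a linear lower bound of this kind for regression on unrestricted covariates. Here the covariates must lie on a prescribed analytic manifold, possibly of dimension two.

Section 2 defines the models, and Section 3 constructs the kernels. Sections 4 and 5 treat difference models without and with contamination. Section 6 treats ratio models, and Section 7 concludes. The proofs are in the appendices.

## 2. Testing the $L_1$-Distance

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. For a signed measure, $\|\cdot\|_1$ is the total variation norm. We use the convention $0/0=0$.

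### 2.1. Sample Complexity under Contamination

Let $p$ and $q$ be densities on $\mathbb R^d$. We observe independent samples
$$x_1,\dots,x_n\sim P=(1-\varepsilon)p+\varepsilon P_{\rm out},\qquad y_1,\dots,y_n\sim Q=(1-\varepsilon)q+\varepsilon Q_{\rm out},\tag{1}$$
where $P_{\rm out}$ and $Q_{\rm out}$ are arbitrary probability measures. A possibly randomized test is *successful* if, for all outlier distributions,

- it accepts with probability at least $4/5$ whenever $p=q$;
- it rejects with probability at least $4/5$ whenever $(p,q)$ belongs to the model and $\|p-q\|_1\ge\delta$.

The sample complexity is the least $n$ for which a successful test exists.

### 2.2. Density-Difference Approach

**Assumption 1.** *$\mathcal F$ is a known $k$-dimensional linear subspace of $L_1(\mathbb R^d)$ whose elements have integral zero.*

The difference model consists of all pairs with $p-q\in\mathcal F$. We denote its sample complexity by $n_{\rm diff}(\mathcal F;\delta,\varepsilon)$. This is the linear scale model of [1]. It covers Gaussian-kernel expansions [2], multivariate polynomials on a bounded domain, and differences of mixtures with known components.

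### 2.3. Density-Ratio Approach

**Assumption 2.** *$\Phi$ is a known $k$-dimensional linear space of real-analytic functions on a connected open set $U\subset\mathbb R^d$. It contains the constants. It also contains two functions whose gradients are linearly independent at some point.*

The linear ratio model consists of all pairs of densities on $U$ with $p=\ell q$ for some $\ell\in\Phi$. Here $\ell$ has to be non-negative only where $q>0$. The log-linear model requires $p=e^{\ell}q$ instead. For either model, we denote the sample complexity by $n_{\rm ratio}(\Phi;\delta,\varepsilon)$.

## 3. Lewis Kernels

Fix a Borel basis $\psi=(\psi_1,\dots,\psi_k)^\top$ of $\mathcal F$, and let $\Omega=\{x:\psi(x)\neq0\}$. The case $b=0$ of the next lemma is due to Lewis [14].

**Lemma 1.** *Let $b\ge0$ be a finite integrable Borel function that vanishes outside $\Omega$. There is an invertible matrix $A$ such that $u=\max\{b,|A\psi|\}$ and $v=A\psi/u$ satisfy*
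$$\int vv^\top u\,dx=I,\qquad \int u\,dx\le k+\int b\,dx.$$
*The kernel $K(z,x)=v(z)\cdot v(x)$ satisfies $|K|\le1$. For all $f\in\mathcal F$ and all integrable $g$ vanishing outside $\Omega$,*
$$\int K(z,x)f(x)\,dx=\frac{f(z)}{u(z)},\tag{2}$$
$$\iint K(z,x)g(z)g(x)\,dz\,dx\le\int\frac{g^2}{u}\,dx,\tag{3}$$
$$\int K(z,x)^2u(z)\,dz=K(x,x)\le1.\tag{4}$$

We write $w$ for the weight $u$ obtained with $b=0$, and call the corresponding $K$ the *Lewis kernel*. Then $\int w=k$, and Equation (2) gives
$$|f(z)|\le w(z)\|f\|_1\qquad(f\in\mathcal F).\tag{5}$$

**Example 1.** If $\psi$ consists of indicators of disjoint cells, then $K(z,x)$ indicates whether $z$ and $x$ share a cell. (Lemma 1 does not use the zero-integral condition.) In general, $K$ is a signed substitute for this collision indicator.

The Lewis kernel ignores the common part of the two distributions, which may put much mass where $K(z,\cdot)$ is large. The next lemma adapts the kernel to the data and preserves the reproducing property.

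**Lemma 2.** *From $n$ independent observations of an arbitrary probability measure $\rho$, one can construct a kernel $\bar K(z,x)=\bar v(z)\cdot\bar v(x)$ and a weight $\bar u$ with the following properties. The map $\bar v$ is finite-dimensional, $|\bar v|\le1$, and $\int\bar u\le2k$. Relations (2) and (3) hold for $(\bar K,\bar u)$. For every $z$, the random variable $V(z)=n\int\bar K(z,x)^2\rho(dx)$ satisfies*
$$\mathbb E\,e^{V(z)/2}\le\sqrt{7kn}\;e^{n/k}.\tag{6}$$

## 4. A Direct Test for Density Differences

From now on, our procedures use $3n$ observations from each distribution. For each $i$, draw an independent uniform sign $\sigma_i$. Put $\xi_i=x_i$ if $\sigma_i=1$ and $\xi_i=y_i$ otherwise. With
$$\rho=(P+Q)/2,\qquad\Delta=(P-Q)/2,$$
we have $\xi_i\sim\rho$ and $\mathbb E[\sigma_ih(\xi_i)]=\int h\,d\Delta$. Split the indices into blocks $I_0,I_1,I_2$ of size $n$.

With the Lewis kernel $K$, define
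$$S_a(z)=\sum_{i\in I_a}\sigma_iK(z,\xi_i)\quad(a=0,1),$$
$$N(z)^2=1+S_0(z)^2+\sum_{i\in I_0}K(z,\xi_i)^2,\qquad g=S_1/N.$$
The test rejects when
$$\Big|\sum_{j\in I_2}\sigma_jg(\xi_j)\Big|>3\Big(\sum_{j\in I_2}g(\xi_j)^2\Big)^{1/2}.\tag{7}$$

**Theorem 1.** *Under Assumption 1, for every $0<\delta\le1/4$,*
$$c\,\frac{\sqrt k}{\delta^2}\le n_{\rm diff}(\mathcal F;\delta,0)\le C\Big(\frac{k^{2/3}}{\delta^{4/3}}+\frac{\sqrt k}{\delta^2}\Big).$$
*The upper bound is attained by Test (7).*

The upper bound is the optimal order for alphabets [6], so it cannot be improved uniformly over $\mathcal F$. When $\delta\le k^{-1/4}$, the two bounds agree, and all linear difference models of dimension $k$ have the same sample complexity up to a constant.

Given the Lewis kernel, the test needs $O(n^2)$ kernel evaluations. Like the $L_1$-distance, it is invariant under smooth invertible changes of variables, because $w$ transforms as a density and $K$ as a function.

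## 5. Robustness of the Density-Difference Approach

Outliers can create a false signal, and they can also cancel a true one. A bounded witness function limits the first effect. To deal with the second, we let the procedure edit its training sample at a price.

### 5.1. A Lower Confidence Bound

Construct $\bar K$ from $(\xi_i)_{i\in I_0}$ by Lemma 2, and put
$$L=\log(7kn),\qquad\Lambda=7L+\frac{2n}{k},\qquad\tau=48\sqrt{L\Lambda}.$$
An *edit* is a pair $e=(\alpha,h)$, where $\alpha\in[-2,2]^{I_1}$ and $h$ is a measurable function with $|h|\le2w$. Its cost is
$$|e|=\sum_{i\in I_1}|\alpha_i|+n\int|h|\,dx.$$
The edited kernel sum is
$$S_e(z)=\sum_{i\in I_1}(\sigma_i+\alpha_i)\bar K(z,\xi_i)+n\int\bar K(z,x)h(x)\,dx.$$
Let $g_e$ be $S_e/\tau$ truncated to $[-1,1]$. Our statistic is the best held-out score, net of cost:
$$\widehat D=\frac2n\sup_e\Big\{\sum_{j\in I_2}\sigma_jg_e(\xi_j)-|e|\Big\}.\tag{8}$$
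The edits form a separable set on which the objective is continuous, so $\widehat D$ is measurable.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $P$ and $Q$ be any probability measures on $\mathbb R^d$. Put*
$$D=\|P-Q\|_1,\qquad\gamma=\min_{f\in\mathcal F}\|P-Q-f\|_1,\qquad r=\frac{kL}{n}+\sqrt{\frac{kL}{n}}.$$
*With probability at least $9/10$,*
$$c\min\Big\{D,\frac{D^2}{r}\Big\}-C\gamma-\frac C{\sqrt n}\;\le\;\widehat D\;\le\;D+\frac C{\sqrt n}.$$

The statistic does not use $\gamma$. The loss from contamination or misspecification is $O(\gamma)$, with no factor depending on the dimension. In particular, $\widehat D$ can certify a positive distance when $n$ is much smaller than $k$.

### 5.2. Worst-Case Sample Complexity

Under Equation (1), we have $\gamma\le2\varepsilon$. The score $\delta^2/r$ must therefore exceed a multiple of $\varepsilon+n^{-1/2}$. The product $r(\varepsilon+n^{-1/2})$ has four terms, and they give the four terms of
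$$T(k)=\frac{k^{2/3}}{\delta^{4/3}}+\frac{\sqrt k}{\delta^2}+\frac{k\varepsilon}{\delta^2}+\frac{k\varepsilon^2}{\delta^4}.$$

**Corollary 1.** *Let $0<\delta\le1/4$ and $0\le\varepsilon\le c\delta$. Under Assumption 1,*
$$n_{\rm diff}(\mathcal F;\delta,\varepsilon)\le C\,T\big(k\log(k/\delta)\big).$$
*For every $k\ge C$, some $\mathcal F$ of dimension $k$ has $n_{\rm diff}(\mathcal F;\delta,\varepsilon)\ge c\,T(k)/\log k$.*

The lower bound is that of Canonne et al. [7] for alphabets. The new assertion is that no linear difference model is harder, apart from logarithms.

## 6. Limits of the Density-Ratio Approach

In a linear ratio model, $p-q=(\ell-1)q$. The difference again lies in a space of dimension at most $k$, but that space depends on the unknown $q$. The next theorem gives the price of this dependence.

**Theorem 3.** *Suppose that Assumption 2 holds, and consider either ratio model with $\varepsilon=0$ and $0<\delta<2$. For every test based on $n$ observations from each density, the maximal type I and type II error probabilities sum to at least*
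$$\Pr\{\mathrm{Bin}(2n,\delta/2)\le k-2\}.$$
*Consequently, for every $\varepsilon\ge0$,*
$$n_{\rm ratio}(\Phi;\delta,\varepsilon)\ge\frac{3(k-1)}{5\delta}.$$

If $2n\le k-2$, no test beats guessing in the worst case, even when $p$ and $q$ are almost mutually singular. The hard densities concentrate near a level set of a random element of $\Phi$, which the semiparametric model permits.

The gradient condition in Assumption 2 cannot be dropped. For polynomials on the line, $p-q$ has fewer than $k$ sign changes, and $O(k^{4/5}\delta^{-6/5}+k^{1/2}\delta^{-2})$ observations suffice [10].

To compare the approaches with the same features, fix a known weight $\omega>0$ on $U$ such that $\ell\omega$ is integrable for all $\ell\in\Phi$. Let $\mathcal F=\{\ell\omega:\ell\in\Phi,\ \int\ell\omega=0\}$. For fixed $\delta\le1/4$, our results and the VC bound of Section 1 give the following sample complexities.

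| Model | $\varepsilon=0$ | $0\le\varepsilon\le c\delta$ |
|---|---|---|
| Difference | $O(k^{2/3})$ | $O\big((k\log k)^{2/3}+\varepsilon k\log k\big)$ |
| Ratio | $\Theta(k)$ | $\Theta(k)$ |

At a fixed separation, a difference model thus tolerates contamination of order $n/(k\log k)$ for $(k\log k)^{2/3}\ll n\ll k$. At these sample sizes, the ratio model admits no successful test even on clean data.

## 7. Conclusions

We showed that the advantage of the density difference is a property of the model. For testing, every linear difference model is at most as hard as an alphabet of the same size. This holds up to a constant on clean data and up to logarithms under contamination $\varepsilon\le c\delta$. Ratio models satisfying Assumption 2 need a sample size linear in their dimension. At a fixed separation, the gap is polynomial when $\varepsilon$ is polynomially small in $k$. For constant $\varepsilon$, the worst-case gap is at most logarithmic.

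Three questions remain open here. The bounds in Corollary 1 differ by logarithmic factors. We give no efficient algorithm for the supremum in Equation (8). For ratio models, we have only located the dependence on $\delta$ between $k/\delta$ and $k/\delta^2$.

## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\eta_b(t)=\int_0^t s/\max\{b,s\}\,ds$. This function is convex and increasing, and $t-b/2\le\eta_b(t)\le t$. Consider
$$J(A)=\int\eta_{b(x)}\big(|A\psi(x)|\big)\,dx-\log|\det A|.$$
Since $\int|A\psi|$ is a norm on matrices, $J$ tends to infinity when $A$ becomes unbounded or singular. Hence $J$ has a minimizer. The function $J$ is invariant under left multiplication by orthogonal matrices and strictly convex on positive definite matrices. We take the unique positive definite minimizer, which depends measurably on $b$.

Differentiating $J((I+sB)A)$ at $s=0$ gives
$$\int\frac{(A\psi)^\top B(A\psi)}{u}\,dx=\operatorname{tr}B$$
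for every $B$. This says that $\int vv^\top u=I$. Clearly $|v|\le1$, with equality where $u>b$. Thus $u\le b+|v|^2u$, and $\int u\le\int b+k$.

Every $f\in\mathcal F$ has the form $(\theta\cdot v)u$, and then $\int vf=\theta$. This proves Equation (2). The coordinates of $v$ are orthonormal in $L_2(u\,dx)$, which gives Equation (4). Inequality (3) is Bessel's inequality for $g/u$. ∎

**Proof of Lemma 2.** Let $\xi_1,\dots,\xi_n$ be the observations, and start with $b_1=w$. Given $b_t$, let $(K_t,u_t)$ be the output of Lemma 1 with $b=b_t$, and set
$$b_{t+1}(z)=b_t(z)\,\frac{1+K_t(z,\xi_t)^2}{1+1/k}.$$
By Equation (4), $\int b_tK_t(\cdot,\xi_t)^2\le1$. Induction gives $\int b_t\le k$, and hence $\int u_t\le2k$. Define
$$\bar K=\frac1n\sum_{t=1}^nK_t,\qquad\frac1{\bar u}=\frac1n\sum_{t=1}^n\frac1{u_t}\ \text{ on }\Omega,\qquad\bar u=0\text{ elsewhere}.$$
Relations (2) and (3) are preserved by this averaging. A harmonic mean is at most the arithmetic mean, so $\int\bar u\le2k$. For $\bar v$, concatenate the feature maps of the $K_t$ and divide by $\sqrt n$.

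It remains to prove Inequality (6), which is trivial outside $\Omega$. Fix $z\in\Omega$, and put $R_t=b_t(z)/w(z)$ and $a_t=K_t(z,\xi_t)^2$. The function $f=u_tK_t(z,\cdot)$ belongs to $\mathcal F$. It satisfies $f(z)=u_t(z)K_t(z,z)$ and, by Cauchy–Schwarz and Equation (4), $\|f\|_1^2\le2kK_t(z,z)$. Inequality (5) therefore gives
$$a_t\le K_t(z,z)\le2k\,\frac{w(z)^2}{u_t(z)^2}\le\frac{2k}{R_t^2}.$$
As $a_t\le1$, we obtain $R_{t+1}^2\le R_t^2(1+3a_t)\le R_t^2+6k$. Thus $R_{n+1}^2\le7kn$, and for every sequence of observations,
$$\prod_{t=1}^n(1+a_t)=R_{n+1}(1+1/k)^n\le\sqrt{7kn}\,e^{n/k}.$$

Let $\bar a_t=\int K_t(z,x)^2\rho(dx)$, the conditional mean of $a_t$ given the past. Since $(1+a)^{-1}\le1-a/2$ on $[0,1]$, the conditional mean of $(1+a_t)^{-1}$ is at most $e^{-\bar a_t/2}$. Consequently,
$$\mathbb E\prod_{t=1}^n\frac{e^{\bar a_t/2}}{1+a_t}\le1.$$
The last two displays bound $\mathbb E\exp(\sum_t\bar a_t/2)$ by $\sqrt{7kn}\,e^{n/k}$. Finally, $V(z)\le\sum_t\bar a_t$ by convexity. ∎

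## B. Proof of Theorem 1

### B.1. Upper Bound

If $p=q$, the signs in $I_2$ are independent of all other variables in Test (7). By Chebyshev's inequality, the test rejects with probability at most $1/9$.

Now suppose that $f=(p-q)/2\in\mathcal F$ and $\|f\|_1\ge\delta/2$.

*Step 1: the second moment of $g$.* Fix $z$, and let $Z_1,Z_2,\dots$ be independent copies of $\sigma K(z,\xi)$, the first $n$ of which come from $I_0$. Put
$$m=n\,\mathbb EZ_1=\frac{nf(z)}{w(z)},\qquad V=n\,\mathbb EZ_1^2,\qquad Y=1+\sum_{i\le n}Z_i^2.$$
Since $|Z_i|\le1$, exchangeability gives
$$V\,\mathbb EY^{-1}\le n\,\mathbb E\frac{Z_{n+1}^2}{\sum_{i\le n+1}Z_i^2}\le1,$$
$$V^2\,\mathbb EY^{-2}\le4n^2\,\mathbb E\frac{Z_{n+1}^2Z_{n+2}^2}{\big(\sum_{i\le n+2}Z_i^2\big)^2}\le4.$$
Also $\mathbb E(S_0-m)^4\le3V^2+4V$. By Cauchy–Schwarz and $Y\ge1$, it follows that $\mathbb E[(S_0-m)^2/Y]\le\sqrt{12+4}=4$. We have $m^2/N^2\le2+2(S_0-m)^2/Y$, and $S_1$ is independent of $N$. Hence
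$$\mathbb Eg(z)^2\le(m^2+V)\,\mathbb EN^{-2}\le11.\tag{9}$$

*Step 2: the mean signal.* Let $W=\int fg$. By Equation (2) and Cauchy–Schwarz,
$$M:=\mathbb E[W\mid I_0]=n\int\frac{f^2}{wN}\ge\frac{n\|f\|_1^2}{\int wN}.$$
Pointwise, $\mathbb EN\le1+2\sqrt V+|m|$. Equation (4) gives $\int wV\le n$, and so
$$\mathbb E\int wN\le k+2\sqrt{kn}+n\|f\|_1.$$
Let $B$ be a large absolute constant. If $n\ge C(k^{2/3}\delta^{-4/3}+k^{1/2}\delta^{-2})$ with $C$ large in terms of $B$, Markov's inequality shows that $M\ge B/\sqrt n$ with probability at least $0.98$.

*Step 3: the realized signal.* Condition on $I_0$ and on this event. We have
$$W=\sum_{i\in I_1}\sigma_ih(\xi_i),\qquad h(x)=\int K(z,x)\frac{f(z)}{N(z)}\,dz.$$
By Equation (4) and $N\ge1$,
$$|h|^2\le\int\frac{f^2}{wN^2}\le\frac Mn.$$
Let $s^2$ be the conditional variance of $W$, and put $a=10^{-4}$. If $s\le\sqrt a\,M$, Chebyshev's inequality gives $\Pr(|W|\le aM)\le4a$. Otherwise, the Berry–Esseen theorem gives
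$$\Pr(|W|\le aM)\le\frac{aM}{s}+\frac{4\sqrt{M/n}}{s}\le\sqrt a+\frac4{\sqrt{anM}}.$$
Since $nM\ge B$, both bounds are at most $0.02$ for large $B$.

*Step 4: rejection.* By Inequality (9), each of
$$\sum_{j\in I_2}g(\xi_j)^2\qquad\text{and}\qquad\Big(\sum_{j\in I_2}\sigma_jg(\xi_j)-nW\Big)^2$$
has mean at most $11n$. With probability at least $0.96$, both are at most $550n$. The test then rejects if $n|W|>4\sqrt{550n}$. This follows from $|W|>aB/\sqrt n$ once $aB>94$. The power is thus at least $0.92$. ∎

### B.2. Lower Bound

Let $v$ be the feature map of the Lewis kernel, so that $|v|=1$ on $\Omega$. Put $\bar w=w/k$ and $a=4\delta\le1$. For $\theta$ uniform on the unit sphere of $\mathbb R^k$, define
$$f_\theta=a\sqrt k\,(\theta\cdot v)\bar w\in\mathcal F,\qquad p_\theta=\big(1-\tfrac12\|f_\theta\|_1\big)\bar w+(f_\theta)_+.$$
The map $\theta\mapsto f_\theta/a$ is a linear isometry into $L_2(dx/\bar w)$, so $\|f_\theta\|_1\le a$. Thus $p_\theta$ is a density, and $p_\theta-p_{-\theta}=f_\theta$. Moreover,
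$$\mathbb E\|f_\theta\|_1=a\sqrt k\,\mathbb E|\theta_1|\ge a\sqrt{2/\pi}.$$
Hence $\|f_\theta\|_1\ge\delta$ with probability at least $0.72$.

Let $p_0=\mathbb Ep_\theta\ge\bar w/2$. A successful test rejects with probability at least $0.57$ under the mixture of the pairs $(p_\theta,p_{-\theta})$. Under $(p_0,p_0)$, it rejects with probability at most $0.2$. The $\chi^2$-divergence between the two sample laws is therefore bounded below by a positive constant.

In $L_2(dx/p_0)$, the function $d_\theta=p_\theta-p_0$ has mean zero over $\theta$ and is $3a$-Lipschitz in $\theta$. Its norm is thus at most $6a$. For an independent copy $\theta'$,
$$1+\chi^2=\mathbb E\big[(1+\langle d_\theta,d_{\theta'}\rangle)^n(1+\langle d_{-\theta},d_{-\theta'}\rangle)^n\big]\le\mathbb Ee^{nG},$$
where $G=\langle d_\theta,d_{\theta'}\rangle+\langle d_{-\theta},d_{-\theta'}\rangle$. For fixed $\theta$, the function $G$ is centered and $36a^2$-Lipschitz in $\theta'$. Concentration on the sphere gives $\mathbb Ee^{nG}\le\exp(Cn^2a^4/k)$. It follows that $n\ge c\sqrt k/\delta^2$. ∎

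## C. Proofs of Theorem 2 and Corollary 1

### C.1. A Tail Bound

Fix $z$. Suppose that, given $I_0$, the variable $R$ is a sum of independent centered terms bounded by $6$, with total variance at most $9V(z)$. By Inequality (6), $\Pr\{V(z)>\Lambda\}\le e^{-3L}$. On the complementary event, Bernstein's inequality [18] gives
$$|R|\le\sqrt{54\Lambda L}+12L\le\tau/4,$$
except with probability $2e^{-3L}$. Therefore
$$\Pr\{|R|>\tau/4\}\le\pi_0:=3(7kn)^{-3}.\tag{10}$$

### C.2. Upper Bound on $\widehat D$

The law of $(\sigma,\xi)$ is a mixture. With probability $1-D/2$, the point $\xi$ is drawn from the normalized measure $\min(P,Q)$ and $\sigma$ is an independent uniform sign. Let $J\subset I_2$ be the set of indices drawn from this component. Then
$$\frac n2\widehat D\le|I_2\setminus J|+Y,\qquad Y=\sup_e\Big\{\sum_{j\in J}\sigma_jg_e(\xi_j)-|e|\Big\}.$$
Let $\mathbb E_\sigma$ denote expectation over the signs in $J$, with everything else fixed.

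We use the contraction inequality with offsets [16]. For a $1$-Lipschitz function $\chi$ and arbitrary numbers $s_{e,j}$ and $c_e$, it states that
$$\mathbb E_\sigma\sup_e\Big\{\sum_j\sigma_j\chi(s_{e,j})-c_e\Big\}\le\mathbb E_\sigma\sup_e\Big\{\sum_j\sigma_js_{e,j}-c_e\Big\}.$$
This removes the truncation from $g_e$. Put $\Xi(z)=\sum_{j\in J}\sigma_j\bar K(z,\xi_j)$. By the symmetry of $\bar K$,
$$\sum_{j\in J}\sigma_jS_e(\xi_j)=\sum_{i\in I_1}\sigma_i\Xi(\xi_i)+\sum_{i\in I_1}\alpha_i\Xi(\xi_i)+n\int h\,\Xi\,dx.$$
The first term does not depend on $e$, and its $\mathbb E_\sigma$-mean is zero. Maximizing the others coordinatewise gives
$$\mathbb E_\sigma Y\le\mathbb E_\sigma\Big[2\sum_{i\in I_1}\Big(\frac{|\Xi(\xi_i)|}\tau-1\Big)_++2n\int w\Big(\frac{|\Xi|}\tau-1\Big)_+dx\Big].$$
For fixed $z$, Inequality (10) applies to $\Xi(z)$, and $|\Xi|\le n$. The points of $I_1$ are independent of $\Xi$. The non-negative right side therefore has mean at most $2n^2(1+k)\pi_0\le0.04$. Thus $\mathbb E_\sigma Y\le4$ with probability at least $0.99$.

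Changing one sign changes $Y$ by at most $2$, so its conditional variance is at most $n$. Also $|I_2\setminus J|\sim\mathrm{Bin}(n,D/2)$. Chebyshev's inequality now gives $\widehat D\le D+C/\sqrt n$ with probability at least $0.97$.

### C.3. Lower Bound on $\widehat D$

*Step 1: an edit that restores the model.* Choose $f\in\mathcal F$ with $\|\Delta-f\|_1=\gamma/2$. Then $\|f\|_1\le2\|\Delta\|_1\le2$, and $|f|\le2w$ by Inequality (5).

Identify $\rho$, $\Delta$ and $f\,dx$ with their densities with respect to the sum of Lebesgue measure and the singular part of $\rho$. Let $f_1$ be $f$ truncated to $[-\rho,\rho]$, and put
$$\alpha=(f_1-\Delta)/\rho,\qquad h=f-f_1.$$
Then $|\alpha|\le2$ and $|h|\le|f|$, so $h$ is a Lebesgue density bounded by $2w$. Since $|\Delta|\le\rho$,
$$\Delta+\alpha\rho+h=f,\qquad\int|\alpha|\,d\rho+\int|h|\,dx=\gamma/2.$$
Use the edit $e$ given by $\alpha_i=\alpha(\xi_i)$ and this $h$, and write $g=g_e$. Its cost has mean $n\gamma/2$ and variance at most $4n$. The function $g$ is independent of $I_2$ and bounded by one. With probability at least $0.98$, it follows that
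$$\widehat D\ge2\int g\,d\Delta-\gamma-\frac C{\sqrt n}\ge2\int gf\,dx-2\gamma-\frac C{\sqrt n}.\tag{11}$$

*Step 2: the effect of truncation.* Given $I_0$, Equation (2) shows that $S_e(z)$ has mean $m(z)=nf(z)/\bar u(z)$. The remainder $R(z)=S_e(z)-m(z)$ satisfies Inequality (10), and $|R|\le6n$. Let $B=\{|m|\le\tau/2\}$, and put
$$A_1=\frac n\tau\int_B\frac{f^2}{\bar u},\qquad A_2=\frac14\int_{B^c}|f|,\qquad X=\frac1\tau\int_BfR.$$
Consider a point where $|R|\le\tau/4$. If it lies in $B$, no truncation occurs and $g=(m+R)/\tau$. If it lies outside $B$, then $fg\ge|f|/4$. At all other points, we use $|g|\le1$. This gives
$$\int gf\ge A_1+A_2+X-8n\int|f|\,\mathbf 1\{|R|>\tau/4\}.$$
The last term has mean at most $16n\pi_0\le1/n$. It is thus at most $100/n$ with probability at least $0.99$.

*Step 3: the noise term.* Put $\theta=\int_B\bar vf\,dx$ and $\Sigma=\int\bar v\bar v^\top d\rho$. Inequality (3) gives $|\theta|^2\le\tau A_1/n$. Given $I_0$, the variable $X$ is centered, and
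$$\operatorname{Var}(X\mid I_0)\le\frac{9n}{\tau^2}\,\theta^\top\Sigma\theta\le\frac{9\|\Sigma\|_FA_1}\tau.$$
By Inequality (6) and Jensen's inequality,
$$\mathbb E\|\Sigma\|_F^2=\frac1n\int\mathbb EV(z)\,\rho(dz)\le\frac{\tau^2}n.$$
By Markov's and Chebyshev's inequalities, with probability at least $0.98$,
$$|X|\le10\big(90A_1/\sqrt n\big)^{1/2}\le A_1/2+C/\sqrt n.$$

*Step 4: the signal term.* If $\int_B|f|\ge\|f\|_1/2$, then Cauchy–Schwarz and $\int\bar u\le2k$ give $A_1\ge n\|f\|_1^2/(8k\tau)$. Otherwise, $A_2\ge\|f\|_1/8$. Since $k\tau/n\le128r$, Steps 2 and 3 yield
$$\int gf\ge c\min\{\|f\|_1,\|f\|_1^2/r\}-C/\sqrt n.$$
If $\gamma\le D/2$, then $\|f\|_1\ge D/4$, and Inequality (11) gives the claim. If $\gamma>D/2$, the term $c\min\{D,D^2/r\}$ in the theorem is absorbed by $C\gamma$. The failure probabilities in Sections C.2 and C.3 sum to at most $0.08$. ∎

### C.4. Proof of Corollary 1

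Under the null hypothesis, $D\le2\varepsilon$. Under the alternative, $\gamma\le2\varepsilon$ and $D\ge(1-\varepsilon)\delta-2\varepsilon\ge\delta/2$. By Theorem 2, thresholding $\widehat D$ gives a successful test when
$$\min\{\delta,\delta^2/r\}\ge C(\varepsilon+n^{-1/2}).$$
This holds if $\varepsilon\le c\delta$ and $n\ge C\,T(kL)$. Take $n=\lceil C_1T(k\log(k/\delta))\rceil$. Then $L\le C\log(C_1)\log(k/\delta)$, so the condition holds for a large absolute constant $C_1$.

For the lower bound, we use Theorem 1.2 of [7]. On an alphabet of size $k$, it concerns distinguishing $\|P-Q\|_1\le\varepsilon_1$ from $\|P-Q\|_1\ge\varepsilon_2$ with probability $4/5$, where $0\le\varepsilon_1<\varepsilon_2\le1$. It states that this requires
$$\Omega\left(\max\Big\{\frac{\sqrt k}{\varepsilon_2^2},\frac{k^{2/3}}{\varepsilon_2^{4/3}}\Big\}+\frac k{\log k}\max\Big\{\frac{\varepsilon_1}{\varepsilon_2^2},\frac{\varepsilon_1^2}{\varepsilon_2^4}\Big\}\right)$$
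observations. Let $\mathcal F$ consist of the step functions with integral zero on $k+1$ disjoint unit cubes. If two histograms on these cubes satisfy $\|P-Q\|_1\le2\varepsilon$, both are $\varepsilon$-contaminations of the normalized density $\min(P,Q)$. Every distribution is also an $\varepsilon$-contamination of itself. A successful test therefore solves the problem above with $\varepsilon_1=2\varepsilon$ and $\varepsilon_2=\delta$. ∎

## D. Proof of Theorem 3

### D.1. Generic Level Sets

Let $\varphi=(\varphi_1,\dots,\varphi_k)^\top$ be a basis of $\Phi$, and write $\ell_\theta=\theta\cdot\varphi$. By Assumption 2, there are local analytic coordinates $x=(s,t)\in\mathbb R^{d-1}\times\mathbb R$, centered at a point of $U$, such that the functions $s_1$ and $t$ belong to $\Phi$. Let $\ell_{\theta_0}=t$.

By the implicit function theorem, the equation $\ell_\theta(s,t)=a$ has an analytic solution $t=H(\theta,s,a)$ with $\partial_aH>0$. It is defined for $\theta$ in a ball $\Theta$ around $\theta_0$, for $s$ in a ball $B$ around $0$, and for small $|a|$. We shrink these sets so that $0\notin\Theta$ and $H$ is analytic near their closures. Write $x(\theta,s,a)=(s,H(\theta,s,a))$.

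**Lemma 3.** *Let $m\le k-1$. For almost every $(\theta,s^1,\dots,s^m)\in\Theta\times B^m$, the vectors $\varphi(x(\theta,s^i,0))$ are linearly independent.*

**Proof.** Their Gram determinant is analytic. It therefore suffices to find one $\theta$ for which
$$\mathcal N(\theta)=\{\vartheta:\ell_\vartheta(x(\theta,s,0))=0\text{ for all }s\in B\}$$
has dimension one. This space always contains $\theta$. Suppose that its dimension is at least two for every $\theta$.

The space $\mathcal N(\theta)$ is the kernel of the analytic matrix $\int_B(\varphi\varphi^\top)(x(\theta,s,0))\,ds$. On a small ball where this matrix has maximal rank, we can choose an analytic map $X(\theta)\in\mathcal N(\theta)$ that is nowhere parallel to $\theta$.

Let $Y(\theta)\in\mathcal N(\theta)$ be any analytic map on this ball. Since $a=\ell_\theta(x)$ serves as a coordinate, we can write
$$Y(\theta)\cdot\varphi(x)=\ell_\theta(x)\,c_Y(\theta,x)$$
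with $c_Y$ analytic. Differentiate in $\theta$ with $x$ fixed, and evaluate at $x=x(\theta,s,0)$. The result is
$$DY(\theta)^\top\varphi(x)=c_Y(\theta,x)\,\varphi(x).$$
Here $\varphi(x)\neq0$, because $\Phi$ contains the constants. So $c_Y$ is an eigenvalue of $DY(\theta)^\top$. There are finitely many eigenvalues and $B$ is connected, whence
$$c_Y(\theta,x(\theta,s,0))\ \text{ does not depend on }s.\tag{12}$$

Let $\lambda(\theta)$ be this value for $Y=X$, and put $\tilde X=X-\lambda\theta\neq0$. The function $\tilde X(\theta)\cdot\varphi(x)$ is not identically zero, and it vanishes to order at least two at $a=0$. Hence it equals $\ell_\theta^{\,j}\,\tilde c$ for some $j\ge2$ and some analytic $\tilde c$ that is not identically zero on $\{a=0\}$.

For $\vartheta\in\mathbb R^k$, consider the directional derivative $Y=\partial_\vartheta^{\,j-1}\tilde X$. It satisfies
$$Y\cdot\varphi=\ell_\theta\big(j!\,\ell_\vartheta^{\,j-1}\tilde c+O(\ell_\theta)\big).$$
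Thus $Y(\theta)\in\mathcal N(\theta)$. By Statement (12), $\ell_\vartheta^{\,j-1}\tilde c$ is independent of $s$ on $\{a=0\}$. Taking $\ell_\vartheta=1$ shows that $\tilde c$ is independent of $s$ there, and this constant is non-zero for some $\theta$. Taking $\ell_\vartheta=s_1$ then shows that $s_1^{\,j-1}$ is constant on $B$, a contradiction. ∎

### D.2. Indistinguishable Pairs

Fix $\pi\in(\delta/2,1)$. Choose densities $\nu_0$ and $\nu_1=R\nu_0$ on $[0,1]$ with $\pi\|\nu_1-\nu_0\|_1>\delta$, as follows.

- In the linear model, take $R(\lambda)\propto\lambda$. Let $\nu_0$ put mass $1-\kappa$ uniformly on $[0,\kappa^2]$ and mass $\kappa$ uniformly on $[1/2,1]$, with $\kappa$ small.
- In the log-linear model, take $R(\lambda)\propto e^{\beta\lambda}$ and $\nu_0$ uniform, with $\beta$ large.

In both cases, $\|\nu_1-\nu_0\|_1$ can be made arbitrarily close to $2$, and $R(\lambda_*)=1$ for some $\lambda_*\in(0,1)$.

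Draw $\theta$ uniformly from $\Theta$ and $s^*$ uniformly from $B$. For small $\eta>0$, let $G_i$ be the density of $x(\theta,s,\eta\lambda)$, where $s$ is uniform on $B$ and $\lambda\sim\nu_i$. Then
$$G_1=R(\ell_\theta/\eta)\,G_0,\qquad\|G_1-G_0\|_1=\|\nu_1-\nu_0\|_1.$$
Let $E$ be the uniform density on a ball of radius $\zeta$ around $x(\theta,s^*,\eta\lambda_*)$. Define
$$q=\pi G_0+(1-\pi)E,\qquad p'=\pi G_1+(1-\pi)E,\qquad p\propto R(\ell_\theta/\eta)\,q.$$
For fixed $\eta$, we have $\|p-p'\|_1\to0$ as $\zeta\to0$, uniformly in $(\theta,s^*)$. For small $\zeta$, the pair $(p,q)$ therefore belongs to the ratio model and satisfies $\|p-q\|_1>\delta$. The pair $(q,q)$ belongs to the null hypothesis. It suffices to compare the sample laws under the mixtures of $(p',q)$ and of $(q,q)$.

Under both mixtures, the indicators of the observations drawn from $G_0$ or $G_1$ have the same law. Their number is $m\sim\mathrm{Bin}(2n,\pi)$. Condition on these indicators, on $s^*$, and on the latent variables $(s^i,\lambda_i)_{i\le m}$. The whole sample is then a function of independent noise and of the vector
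$$\Gamma_\eta(\theta)=\big(H(\theta,s^1,\eta\lambda_1),\dots,H(\theta,s^m,\eta\lambda_m),\,H(\theta,s^*,\eta\lambda_*)\big).$$
This function does not involve the $\lambda_i$. The two mixtures differ only in the law of the $\lambda_i$.

As $\eta\to0$, the map $\Gamma_\eta$ converges in $C^1$ to $\Gamma_0$, which does not depend on the $\lambda_i$. The rows of $D\Gamma_0$ are the vectors $-\varphi/\partial_t\ell_\theta$ at $m+1$ points of the level set. If $m\le k-2$, Lemma 3 shows that, for almost all $(s^1,\dots,s^m,s^*)$, the map $\Gamma_0$ is a submersion at almost every $\theta$.

In that case, the law of $\Gamma_\eta(\theta)$ converges in total variation to that of $\Gamma_0(\theta)$. To see this, append coordinates of $\theta$ near a regular point so that $\Gamma_0$ becomes a diffeomorphism. For small $\eta$, the augmented maps $\Gamma_\eta$ are diffeomorphisms on a fixed small ball. Their image densities converge almost everywhere, so Scheffé's lemma applies. Finitely many disjoint balls of this kind cover all but an arbitrarily small part of $\Theta$.

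Let $\zeta\to0$ and then $\eta\to0$. By dominated convergence, the limit superior of the total variation distance between the two sample laws is at most $\Pr\{\mathrm{Bin}(2n,\pi)\ge k-1\}$. Letting $\pi\downarrow\delta/2$ proves the first assertion.

For a successful test, the two error probabilities sum to at most $2/5$. Markov's inequality then gives
$$\frac35\le\Pr\{\mathrm{Bin}(2n,\delta/2)\ge k-1\}\le\frac{n\delta}{k-1}.$$
Uncontaminated samples are a special case of Equation (1), so this bound holds for every $\varepsilon$. ∎
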